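# THE LENGTH OF THE QUADRATIC CONVERGENCE PHASE OF NEWTON'S METHOD FOR AFFINE BOX CONSTRAINED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural residual Newton method of Kanzow and Fukushima converges quadratically near a regular solution, and it terminates finitely there if the problem is affine. We determine how long the fast convergence can last on an affine problem with $n$ variables, in exact arithmetic and with arbitrary real data. Suppose that full steps with nonsingular Newton matrices reduce the error or the residual Q-quadratically, starting where the quadratic estimate guarantees a halving. Then there are at most $O(n^2\log n)$ such steps. This bound is sharp: for all large $n$, we construct a problem with a symmetric positive definite matrix and a starting point from which the algorithm takes $\Omega(n^2\log n)$ such steps. In contrast, it can take $2^{\Omega(n)}$ full steps that each reduce the residual by any prescribed factor. The examples are necessarily very badly scaled.

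**Key words:** Variational inequality problem, natural residual, D-gap function, Newton's method, quadratic convergence, finite termination, lower bound.

## 1 Introduction

Consider a box $\mathbb B=[l,u]\subseteq\mathbb R^n$, $n\ge2$, whose bounds $l_i<u_i$ may be infinite, and an affine mapping $F(x)=Mx+q$. The *affine box constrained variational inequality problem* (BVIP) asks for a point $x^*\in\mathbb B$ with

$$F(x^*)^T(x-x^*)\ge0\quad\forall x\in\mathbb B. \tag{1}$$

Its solutions are the zeros of the *natural residual* $r(x):=x-\Pi_{\mathbb B}(x-F(x))$, where $\Pi_{\mathbb B}$ is the Euclidean projection. If $M$ is symmetric positive definite, then (1) is the optimality condition of a quadratic program, and we call the BVIP *strictly convex*.

Kanzow and Fukushima [9] solve $r(x)=0$ by a nonsmooth Newton method. They control it with the *D-gap function* of Peng [13],

$$g_{\alpha\beta}:=g_\alpha-g_\beta,\qquad g_\gamma(x):=\max_{y\in\mathbb B}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\},$$

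where $0<\alpha<1<\beta$. For a fixed $\eta\in(0,1)$, the full Newton step from $x$ to $x^+$ is taken whenever

$$g_{\alpha\beta}(x^+)\le\eta\,g_{\alpha\beta}(x), \tag{2}$$

and a line search is used otherwise. Near a b-regular solution, (2) holds and the convergence is Q-quadratic. For affine $F$, one step from a sufficiently close point gives the solution [9, Theorems 3.5 and 3.6].

How close that point must be depends on the data. We ask whether the number of fast steps before termination can nevertheless be bounded in terms of $n$ alone. Let $\varepsilon_k$ denote the error or the residual norm at the $k$th iterate. In exact arithmetic, the answer is as follows.

(a) At most $O(n^2\log n)$ iterates obtained by full steps with nonsingular Newton matrices can satisfy $0<\varepsilon_{k+1}\le\mu\varepsilon_k^2$ with $\mu\varepsilon_1\le1/2$. The bound is independent of $\mu$ and of the data (Theorem 3.2).

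(b) For all large $n$, there are a strictly convex BVIP and a starting point for which the algorithm of [9] takes $\Omega(n^2\log n)$ such steps. For convergence of order $p\ge2$, the exact worst case is $\Theta(n^2(1+\log n/\log p))$ (Theorem 5.5 and Corollary 5.6).

(c) For any prescribed factor and any $n\ge26$, there are a strictly convex BVIP and a starting point for which the algorithm takes $2^{\lfloor(n-14)/12\rfloor}$ full steps, each reducing the residual by that factor (Theorem 5.2).

The termination theorem of [9] follows Fischer and Kanzow [5], and Roubal [16] gives explicit, data dependent termination thresholds for a related method. Bounds in terms of $n$ are known under restrictions on the matrix, see, e.g., Radons and Rump [14]. On the negative side, full steps may cycle for P-matrices [2], and the Harker–Pang globalization may need $n$ steps [3]. Policy iteration, a Newton method for a different piecewise affine system, may need exponentially many steps [4], but those steps need not pass a residual test.

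The closest precedent for (a) and (b) is Radzik's analysis of the one-dimensional discrete Newton method [15]. It uses a lemma of Goemans: a geometrically decreasing sequence of positive signed subset sums of $m$ numbers has length $O(m\log m)$. Goldmann showed that this lemma is sharp, see [6]. There, as in Ye's analysis of policy iteration with a fixed discount factor [18], geometric decrease leads to a strongly polynomial bound. By (c), this principle fails for BVIP, while (a) restores it for quadratic decrease. We know of no earlier data independent polynomial bound, or matching lower bound, for the quadratic phase.

Section 2 collects the facts needed about the algorithm. Section 3 proves the upper bound. Section 4 builds problems whose residuals follow the weights of paths in a graph, and Section 5 derives the lower bounds. Section 6 discusses the scope of the results.

Logarithms are to base 2 unless a base is shown. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. We write $e_i$ for a unit vector and $\mathbf 1$ for the vector of ones. The bracket $[\,\cdot\,]$ equals 1 if the enclosed condition holds and 0 otherwise, and it acts componentwise on vectors. A path or matching in a graph is *induced* if no other edge joins two of its vertices.

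## 2 Preliminaries

A *full step* leads from $x$ to $x^+=x-H^{-1}r(x)$, where $H$ is a nonsingular element of the B-subdifferential $\partial_Br(x)$. The $i$th row of $H$ is the $i$th row of $M$ if $x_i-F_i(x)\in(l_i,u_i)$. It is $e_i^T$ if $x_i-F_i(x)\notin[l_i,u_i]$, and it is one of these two rows otherwise [9, Section 3]. Reading the Newton equation row by row gives the following description.

**Lemma 2.1** *A full step satisfies*

$$\begin{aligned}
x_i^+&=l_i&&\text{if } x_i-F_i(x)<l_i,\\
F_i(x^+)&=0&&\text{if } l_i<x_i-F_i(x)<u_i,\\
x_i^+&=u_i&&\text{if } x_i-F_i(x)>u_i.
\end{aligned}$$

*If $x_i-F_i(x)$ equals a bound, then $x_i^+$ equals that bound or $F_i(x^+)=0$.*

We call a point *basic* if it is the unique solution of a system that contains, for each $i$, one of the equations $x_i=l_i$, $x_i=u_i$, $F_i(x)=0$. Every full step ends at a basic point. All elements of $\partial_Br(x)$ are nonsingular if $M$ is a P-matrix, and also if $x$ is close to a b-regular solution.

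By *the algorithm* we mean [9, Algorithm 3.2] with tolerance zero. It stops at a stationary point of $g_{\alpha\beta}$, and at other points it takes a full step whenever that step satisfies (2). Its remaining rules will never be invoked in our examples.

**Lemma 2.2** *Let the BVIP be strictly convex and let $0<\theta\le\sqrt\eta\,\alpha/\beta$. Suppose that every sequence of full steps from $x^0$ first reaches the solution at $x^N$ and satisfies $\|r(x^{k+1})\|\le\theta\|r(x^k)\|$ for $k<N$. Then the algorithm, started at $x^0$, takes exactly $N$ steps, all of them full.*

**Proof.** By [9, Proposition 2.3] and its proof,

$$\frac{\beta-\alpha}{2\beta^2}\|r(x)\|^2\le g_{\alpha\beta}(x)\le\frac{\beta-\alpha}{2\alpha^2}\|r(x)\|^2.$$

Hence each step satisfies (2). The algorithm does not stop earlier, because a stationary point of $g_{\alpha\beta}$ solves the BVIP when $M$ is a P-matrix [10]. □

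**Definition 2.3** Let $p>1$. Positive numbers $\varepsilon_1,\dots,\varepsilon_N$ *decrease with order $p$* if there is a $\mu>0$ with

$$\mu\varepsilon_1\le1/2\qquad\text{and}\qquad\mu\varepsilon_{k+1}\le(\mu\varepsilon_k)^p\quad(1\le k<N).$$

The second condition is the usual estimate of Q-order $p$. The first is needed because every finite positive sequence satisfies the second for large $\mu$.

## 3 The Upper Bound

The squared residuals of basic points are rational functions of the data. We show that such functions cannot take too many values of widely different sizes at one point. The proof combines a pigeonhole count with rapid growth, a technique familiar from Siegel's lemma and from Strassen [17]. The *length* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

**Lemma 3.1** *Let $m,D\ge1$ and $b,L\ge2$ be integers. For $j=1,\dots,N$, let $P_j,Q_j$ be integer polynomials in $m$ variables, of degree at most $D$ and length at most $L$. Suppose that, at some $\zeta\in\mathbb R^m$, the numbers $f_j:=P_j(\zeta)/Q_j(\zeta)$ are defined and satisfy $0<f_1\le1/2$ and $0<f_{j+1}\le f_j^b$. Then*

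$$N\le m\big(16+2\log_b(D\log L)\big).$$

**Proof.** We may assume that $t:=N/m\ge16$. For $a\in\{0,\dots,b-1\}^N$, put

$$R_a:=\prod_{j=1}^NP_j^{a_j}Q_j^{b-1-a_j}.$$

With $\lambda_j:=-\log f_j$, we have $R_a(\zeta)/R_0(\zeta)=2^{-\sum_ja_j\lambda_j}$. Moreover, $\lambda_1\ge1$ and $(b-1)\lambda_i\le\lambda_{i+1}-\lambda_i$. If $j$ is the last index at which $a$ and $a'$ differ, and $a_j>a_j'$, then

$$\sum_i(a_i-a_i')\lambda_i\ge\lambda_j-(b-1)\sum_{i<j}\lambda_i\ge\lambda_1\ge1.$$

Thus any two of the positive numbers $R_a(\zeta)/R_0(\zeta)$ differ by a factor of at least 2, so their subset sums are distinct. The $2^{b^N}$ subset sums of the polynomials $R_a$ are therefore distinct as well.

Each of these sums has degree at most $NbD$. The number of monomials of such degree is

$$\binom{NbD+m}{m}\le\big(e(tbD+1)\big)^m\le(6tbD)^m.$$

Each coefficient is an integer of modulus at most $b^NL^{Nb}$. The logarithm of the number of its possible values is at most

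$$\log(3b^NL^{Nb})\le3Nb\log L\le(6tb\log L)^m.$$

Comparing the two counts gives $b^N\le(36t^2b^2D\log L)^m$. Since $t\ge16$, we have $t^2\le2^{t/2}\le b^{t/2}$. Hence $b^{t/2}\le36b^2D\log L$, and the claim follows from $4+2\log_b36<16$. □

We now apply the lemma to basic points. No assumption on $M$ is needed, and the points need not be consecutive iterates.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. Let $x^1,\dots,x^N$ be basic points of an affine BVIP whose matrix has $\nu$ nonzero entries, let $\bar x\in\mathbb R^n$, and let $p>1$. If the numbers $\|r(x^k)\|$, or the numbers $\|x^k-\bar x\|$, decrease with order $p$, then*

$$N\le C(n+\nu)\Big(1+\frac{\log n}{\log p}\Big).$$

**Proof.** Denote the numbers in question by $\varepsilon_k$. Let $\zeta$ list the nonzero entries of $M$, the entries of $q$ and $\bar x$, the finite bounds, and the constant $\mu$ of Definition 2.3. It has $m\le\nu+4n+1$ components.

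Fix $k$. By Cramer's rule, $x_i^k=X_i(\zeta)/\Delta(\zeta)$ with $\Delta(\zeta)\ne0$, where $X_i$ and $\Delta$ are integer polynomials of degree at most $n$ and length at most $n!$. Every component of $r(x^k)$ or $x^k-\bar x$ is one of

$$x_i^k-l_i,\qquad x_i^k-u_i,\qquad F_i(x^k),\qquad x_i^k-\bar x_i.$$

It therefore equals $Y_i(\zeta)/\Delta(\zeta)$ for an integer polynomial $Y_i$ of degree at most $n+1$ and length at most $(n+1)!$. Consequently, $f_k:=(\mu\varepsilon_k)^2$ has the form required in Lemma 3.1, with $D=2n+4$ and $L=n((n+1)!)^2$. Note that $\log(D\log L)=O(\log n)$.

If $p\ge2$, apply the lemma with $b=\lfloor p\rfloor\ge\sqrt p$. If $1<p<2$, put $s:=\lceil1/\log p\rceil\le2/\log p$. Then apply the lemma with $b=2$ to $f_1,f_{1+s},f_{1+2s},\dots$, which has at least $N/s$ terms. □

## 4 Problems with Prescribed Residuals

Let $R_1,\dots,R_J\ge2$ be integers, and put $Q_0:=1$, $Q_j:=R_1\cdots R_j$ and $N:=Q_J$. Each $k\in\{0,\dots,N-1\}$ has unique *digits* $k_j\in\{0,\dots,R_j-1\}$ with $k=\sum_jk_jQ_{j-1}$. We first describe a threshold network that counts through these numbers and then switches itself off.

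**Lemma 4.1** *Let $m:=2+\sum_jR_j$. There are $A\in\mathbb Z^{m\times m}$ and $s^0,\dots,s^N\in\{0,1\}^m$ such that*

(a) *$s^{k+1}=[As^k\ge\mathbf 1]$ and $s_1^k=1$ for $k<N$, while $s^N=0$;*

(b) *for all $j$ and $t$, some integer linear form takes the value $[k_j=t]$ at $s^k$ for every $k<N$.*

**Proof.** Let $\langle k\rangle_j$ be the residue of $k$ modulo $Q_j$, taken in $\{1,\dots,Q_j\}$. For $k<N$, let the components of $s^k$ be the constant 1, the bit $[k=N-1]$, and the bits

$$b_{jt}:=[\langle k\rangle_j\ge tQ_{j-1}],\qquad1\le j\le J,\quad1\le t\le R_j.$$

For $1\le t<R_j$ we have $[k_j=t]=b_{jt}-b_{j,t+1}$. Subtracting the sum of these from the first component gives $[k_j=0]$. This proves (b).

It follows that $k$ and $\langle k+1\rangle_j=1+\sum_{i\le j}k_iQ_{i-1}$ are integer linear forms in $s^k$. For $k<N-1$, we obtain the components of $s^{k+1}$ by testing whether the forms

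$$1,\qquad k-N+3,\qquad\langle k+1\rangle_j-tQ_{j-1}+1$$

are at least 1. Subtract a large integer multiple of the second component from each form, and take the results as the rows of $A$. This changes nothing for $k<N-1$ and gives $s^N=0$. □

Now let $G=(V,E)$ be an undirected graph with two distinct vertices $a,o$ and edge weights $w:E\to\mathbb R$. Write $w(P)$ for the total weight of a path $P$. We call a family $P_0,\dots,P_{N-1}$ of paths from $a$ to $o$ *admissible* if

(P1) the paths are induced and have the same number $\ell$ of edges;

(P2) for each $i\in V$, there are sets $\mathcal D_{i1},\dots,\mathcal D_{iJ}$ such that $i\in P_k$ if and only if $k_j\in\mathcal D_{ij}$ for all $j$.

The next result is the source of all our examples. Symmetric threshold networks are known to have long transients [7] and to simulate convergent nonsymmetric networks [12]. The proof uses a simulation in that spirit, carried out by Newton steps with a positive definite matrix.

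**Proposition 4.2** *Let $P_0,\dots,P_{N-1}$ be admissible, let $\delta\in(0,1)$, and let*

$$n\ge2|V|+4\sum_jR_j+10.$$

*Then there are a strictly convex BVIP in $\mathbb R^n$ with solution $0$ and a point $x^0$ such that every sequence of full steps from $x^0$ satisfies $x^N=0$ and*

$$\|x^k\|,\ \|r(x^k)\|\in\big[(1-\delta)2^{-w(P_k)},\,(1+\delta)2^{-w(P_k)}\big]\qquad(0\le k<N). \tag{3}$$

**Proof.** We may assume equality in the bound on $n$, since unconstrained variables with $F_i(x)=x_i$ and $x_i^0=0$ can be added.

*Step 1: The problem.* Take $m$, $A$ and $s^k$ from Lemma 4.1. By (P2) and Lemma 4.1(b), there is an integer matrix $B$ with $(Bs^k)_i=2|\{j:k_j\notin\mathcal D_{ij}\}|-1$ for $i\in V$ and $k<N$. Thus

$$(Bs^k)_i=-1\ \text{ if } i\in P_k,\qquad(Bs^k)_i\ge1\ \text{ if } i\notin P_k. \tag{4}$$

Let $W$ be the symmetric matrix with $W_{ij}=\epsilon2^{-w(ij)}$ for $ij\in E$ and zeros elsewhere. We take $\epsilon>0$ so small that $\|W\|_\infty\le1/(4\|B\|_\infty)\le1/4$. Let $W_k$ be the principal submatrix on the vertices of $P_k$, and put

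$$\rho_k:=\big((I-W_k)^{-1}\big)_{oa}>0.$$

The Neumann series expresses $\rho_k$ as a sum over walks from $a$ to $o$ on the vertices of $P_k$. By (P1), the only such walk with at most $\ell$ edges is $P_k$ itself. Hence $\epsilon^{-\ell}\rho_k\to2^{-w(P_k)}$ as $\epsilon\to0$. Fix $\epsilon$ so that, in addition,

$$\big|\epsilon^{-\ell}\rho_k2^{w(P_k)}-1\big|\le\delta/2\qquad(0\le k<N). \tag{5}$$

The vector $x$ consists of two halves $X=(y,h,v,z)$ and $X'=(y',h',v',z')$. Each half is constrained to

$$[0,1]^m\times[0,1]\times[0,\infty)^m\times[0,\infty)^V.$$

The variables $y,h$ will jump between their bounds and run the counter. The variables $v$ pass its state to the other half, and $z$ computes the numbers $\rho_k$.

Let $F$ be the gradient of the quadratic function $\phi(X,X')+\phi(X',X)$, where

$$\begin{aligned}
\phi(X,X'):={}&\tfrac D2(\|y\|^2+h^2)+\tfrac12\|v\|^2+v^T\big(4Ay+y'+\Gamma_1(h-h')\mathbf 1\big)\\
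&+(2+\Gamma_1h'+\Gamma_2h)\mathbf 1^Ty+\Gamma_3\big(y_1(1-h')+\tfrac h2\big)\\
&+\kappa\big(\tfrac12z^T(I-W)z+z^TBy+h'z_a\big).
\end{aligned}$$

Here

$$\Gamma_1:=4\|A\|_\infty+2,\qquad\Gamma_2:=8\Gamma_1\|A^T\|_\infty,\qquad\Gamma_3:=6m\Gamma_1^2+4,$$

and $\kappa:=1/(4\|B\|_\infty\|B^T\|_\infty)$.

The Hessian block for $(v,z,v',z')$ is block diagonal with blocks $I$ and $\kappa(I-W)$, so it is positive definite. The parameter $D$ only adds $DI$ to the complementary block. By the Schur complement criterion, we can fix $D>0$ so that the whole Hessian $M$ is positive definite.

Differentiation gives

$$\begin{aligned}
F_y&=Dy+4A^Tv+v'+(2+\Gamma_1h'+\Gamma_2h)\mathbf 1+\Gamma_3(1-h')e_1+\kappa B^Tz,\\
F_h&=Dh+\Gamma_1\mathbf 1^T(v-v'+y')+\Gamma_2\mathbf 1^Ty+\Gamma_3(\tfrac12-y_1')+\kappa z_a',\\
F_v&=v+4Ay+y'+\Gamma_1(h-h')\mathbf 1,\\
F_z&=\kappa\big((I-W)z+By+h'e_a\big).
\end{aligned}$$

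Exchanging the halves gives the other components. In particular, $F(0)\ge0$, so $0$ is the solution.

*Step 2: The iterates.* For $0\le k<N$, say that a point has *type $k$* if, possibly after exchanging its halves,

(i) $y=s^{k+1}$, $h=1$, $F_v=0$, and $y'=0$, $h'=0$, $v'=0$;

(ii) $(F_{z'})_i=0$ for $i\in P_k$, and $z_i'=0$ for $i\notin P_k$;

(iii) $z_o=0$, and for each $i\in V$, $z_i=0$ or $(F_z)_i=0$.

Points of each type exist and are basic, so there are finitely many of them. We claim that every full step leads from type $k$ to type $k+1$ if $k<N-1$, and to $0$ if $k=N-1$.

Consider a point of type $k$ and write $s:=s^{k+1}$. By (i),

$$v=-4As-\Gamma_1\mathbf 1\in[-2\Gamma_1,-2]^m,\qquad F_{v'}=s-\Gamma_1\mathbf 1<0.$$

Lemma 2.1 shows that the next point has $v=0$ and $F_{v'}=0$.

Conditions (ii) and (iii) give $\|z'\|_\infty\le2$ and $\|z\|_\infty\le2\|B\|_\infty$. The terms containing $\kappa$ in $F_y,F_h,F_{y'},F_{h'}$ thus have modulus at most $1/2$ in each component. Without these terms, the four expressions are

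$$\begin{aligned}
F_y&:\quad Ds+4A^Tv+(2+\Gamma_2)\mathbf 1+\Gamma_3e_1\ \ge\ 2\cdot\mathbf 1,\\
F_h&:\quad D+\Gamma_1\mathbf 1^Tv+\Gamma_2\mathbf 1^Ts+\Gamma_3/2\ \ge\ 2,\\
F_{y'}&:\quad2\cdot\mathbf 1-4As,\\
F_{h'}&:\quad\Gamma_1\mathbf 1^T(s-v)+\Gamma_3(\tfrac12-s_1).
\end{aligned}$$

The $i$th component of the third expression is at most $-2$ if $(As)_i\ge1$, and at least 2 otherwise. Since $0\le\Gamma_1\mathbf 1^T(s-v)\le3m\Gamma_1^2$, the fourth is at most $-2$ if $s_1=1$, and at least 2 if $s_1=0$.

A variable with bounds $0,1$ and a value in $[0,1]$ moves to 0 if its component of $F$ exceeds 1. It moves to 1 if that component is below $-1$. The next point therefore satisfies

$$y=0,\quad h=0,\quad v=0,\qquad y'=[As\ge\mathbf 1],\quad h'=s_1,\quad F_{v'}=0. \tag{6}$$

By (ii), the current point has $z_o'=-\rho_k<0$ and $(F_{z'})_o=0$. Hence $z_o'=0$ at the next point. By Lemma 2.1, each component of $z$ and $z'$ at that point vanishes or has a vanishing component of $F$.

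Suppose that $k<N-1$. By (iii), the current value of $z_i-(F_z)_i$ is $(Wz-Bs)_i$ or $\kappa(Wz-Bs)_i$. Since $\|Wz\|_\infty\le1/2$, (4) shows that this value is positive on $P_{k+1}$ and negative elsewhere. So the next point has $(F_z)_i=0$ on $P_{k+1}$ and $z_i=0$ elsewhere. Together with (6), this says that it has type $k+1$, with the halves exchanged.

If $k=N-1$, then $s=0$. By (6), the variables $y,h,v,y',h',v'$ all vanish at the next point. The remaining equations for $z$ and $z'$ are homogeneous, and their matrices are principal submatrices of $I-W$. Hence that point is $0$, and the claim is proved.

*Step 3: Scaling.* For $\omega>0$, let $S$ be the diagonal matrix with entry $\epsilon^{-\ell}$ for $z_o$ and $z_o'$ and entry $\omega$ for all other variables. Consider the box $S\mathbb B$ and the mapping

$$\tilde F(\tilde x):=\omega^2S^{-1}F(S^{-1}\tilde x).$$

This BVIP is strictly convex and has solution $0$. Denote its natural residual by $\tilde r$.

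Let $x$ have type $k$ and put $\tilde x:=Sx$. For a variable scaled by $\omega$, both the bounds and the number $x_i-F_i(x)$ are multiplied by $\omega$. For the other two variables, the bounds remain $0$ and $\infty$. The sign of $x_i-F_i(x)$ is preserved for them, because $x_i=0$ or $F_i(x)=0$. Thus Lemma 2.1 prescribes corresponding equations at $x$ and $\tilde x$, and the claim of Step 2 carries over to the scaled points.

At the position of $z_o'$, both $\tilde x$ and $\tilde r(\tilde x)$ equal $-\epsilon^{-\ell}\rho_k$. At the position of $z_o$, they equal $0$ and $\min\{0,\omega^2\epsilon^\ell(F_z)_o\}$, respectively. All their other components are $\omega x_i$ and $\omega r_i(x)$. Both norms therefore tend to $\epsilon^{-\ell}\rho_k$ as $\omega\to0$.

Only finitely many points are involved, so (5) implies (3) for small $\omega$. Any scaled point of type 0 serves as $x^0$. □

## 5 Lower Bounds

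We begin with a layered graph. Its layers are $\{a\},V_1,\dots,V_J,\{o\}$, where $V_j$ is a copy of $\{0,\dots,R_j-1\}$, and consecutive layers are completely joined. Let $P_k$ pass through the vertex $k_j$ of each $V_j$. This family is admissible, and Proposition 4.2 applies whenever $n\ge6\sum_jR_j+14$.

The first consequence resembles the theorem of Greenbaum, Pták and Strakoš [8] on the convergence curves of GMRES.

**Theorem 5.1** *Let $n\ge38$, $N:=\lfloor(n-14)/12\rfloor^2$ and $\delta\in(0,1)$, and let $t_0,\dots,t_{N-1}$ be any positive numbers. There are a strictly convex BVIP in $\mathbb R^n$ and a point $x^0$ such that every sequence of full steps from $x^0$ satisfies $x^N=x^*$ and*

$$\|x^k-x^*\|,\ \|r(x^k)\|\in[(1-\delta)t_k,(1+\delta)t_k]\qquad(0\le k<N).$$

**Proof.** Take $J=2$ and $R_1=R_2=\lfloor(n-14)/12\rfloor$. The middle edge of $P_k$ lies on no other path of the family. Give it the weight $-\log t_k$, and give the edges at $a$ and $o$ weight zero. □

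Theorem 3.2 with $p=n$ shows that the order $n^2$ in this statement cannot be raised. Particular curves, however, can be much longer. In the next theorem, $\psi$ may be any constant in $(0,1)$, or a function such as $1/(1+\log(1/t))$.

**Theorem 5.2** *Let $\psi:(0,1)\to(0,1)$ satisfy $\log\psi(t)/\log t\to0$ as $t\downarrow0$, and let $n\ge26$. There are a strictly convex BVIP in $\mathbb R^n$ and a starting point from which the algorithm takes exactly $N:=2^{\lfloor(n-14)/12\rfloor}$ steps. All these steps are full and satisfy*

$$\|r(x^{k+1})\|\le\psi(\|r(x^k)\|)\,\|r(x^k)\|.$$

**Proof.** Take $J=\lfloor(n-14)/12\rfloor$ and all $R_j=2$, and let $\lambda\ge2$. Give weight $\lambda2^{j-1}$ to the edges that join vertex 1 of $V_j$ to the preceding layer. Give weight $\lambda N$ to the edges at $o$, and zero to all others. Then $w(P_k)=\lambda(N+k)$.

Apply Proposition 4.2 with $\delta=1/3$ and put $t_k:=\|r(x^k)\|$. For $k<N$,

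$$2^{-2\lambda N}\le t_k\le2^{1-\lambda N},\qquad\frac{t_{k+1}}{t_k}\le2^{1-\lambda}\le2^{-\lambda/2}\le t_k^{1/(4N)}.$$

The assumption on $\psi$ gives $t^{1/(4N)}\le\psi(t)$ for all small $t$. For large $\lambda$, the asserted inequality therefore holds, and Lemma 2.2 applies. □

The condition on $\psi$ cannot be relaxed to admit $\psi(t)=t^\sigma$ with a fixed $\sigma>0$. For such a function, Theorem 3.2 allows only $O(n^2\log n)$ consecutive steps of this kind once the residual norm is at most $1/2$.

Theorem 5.1 already gives $\Omega(n^2)$ quadratically convergent steps, by using each edge weight once. To gain the factor $\log n$, we must reuse the weights in different combinations. Say that a sequence of positive numbers *grows by the factor $c$* if each term is at least $c$ times its predecessor. The following lemma is a version of Goldmann's lower bound mentioned in the introduction. Its proof follows the idea of Lindström's coin-weighing construction [11].

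**Lemma 5.3** *Let $m\ge1$ and $\gamma\ge2$ be integers and put $d:=2^m$. A set of $d$ elements can be given real weights so that some $T_0$ of its subsets have positive total weights growing by the factor $2^{\gamma-1}$, where*

$$\frac d4\Big(1+\frac m\gamma\Big)\le T_0\le\frac{md}2.$$

**Proof.** Take the set $\{-1,1\}^m$. List the nonempty subsets $I_1,\dots,I_{d-1}$ of $\{1,\dots,m\}$ in order of nondecreasing size. Put $\chi_t(\xi):=\prod_{i\in I_t}\xi_i$ and $\Lambda:=2^\gamma d$, and give $\xi$ the weight $\sum_t\Lambda^t\chi_t(\xi)$.

For each $t$ and each integer $j$ with $0\le\gamma j<|I_t|$, select $2^{\gamma j}$ of the $2^{|I_t|-1}$ sign vectors on $I_t$ with product 1. Let $Z_{tj}$ consist of all $\xi$ whose restriction to $I_t$ is selected. Then $\chi_t=1$ on $Z_{tj}$.

For $t'>t$, the set $I_{t'}$ contains an index outside $I_t$, so $\chi_{t'}$ sums to zero over $Z_{tj}$. The terms with $t'<t$ contribute at most $|Z_{tj}|\Lambda^t/(\Lambda-1)$ in modulus. Hence the weight of $Z_{tj}$ lies between $2/3$ and $4/3$ times $|Z_{tj}|\Lambda^t$.

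In the lexicographic order of $(t,j)$, the numbers $|Z_{tj}|\Lambda^t$ grow by the factor $2^\gamma$. The weights therefore grow by the factor $2^{\gamma-1}$.

Finally, $T_0=\sum_t\lceil|I_t|/\gamma\rceil$ and $\sum_t|I_t|=md/2$. This gives the upper bound, as well as $T_0\ge md/(2\gamma)$ and $T_0\ge d-1\ge d/2$. Averaging the last two inequalities gives the lower bound. □

Because of (P1), we need to select many edges at once without selecting any others. The next lemma makes this possible. It is a bipartite form of a construction of Alon, Moitra and Sudakov [1, Section 2.2], and we include their argument for our parameters.

**Lemma 5.4** *Let $m\ge1$ and $K:=2^{24m}$. There is a bipartite graph with $K$ vertices on each side and at least $K^2/2$ edges whose edge set splits into induced matchings of size $2^m$.*

**Proof.** Let each side be a copy of $\{1,\dots,8\}^{8m}$. Join $\xi$ on the left to $\zeta$ on the right if they agree in fewer than $2m$ positions. A random pair agrees in $m$ positions on average. By Markov's inequality, at least half of all pairs are edges.

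A Hamming ball of radius $2m$ in $\mathbb F_2^{8m}$ has fewer than $2^{7m}$ points, since the binary entropy of $1/4$ is below $7/8$. Choosing basis vectors greedily thus yields an $m$-dimensional subspace $\mathcal C$ whose distinct elements differ in at least $2m$ positions.

For an edge $(\xi,\zeta)$ and $c\in\mathcal C$, obtain $(\xi^c,\zeta^c)$ by exchanging $\xi_i$ and $\zeta_i$ wherever $c_i=1$. This defines an action of the group $\mathcal C$ on the edges. If $c\ne c'$, then $\xi^c$ and $\zeta^{c'}$ agree wherever $c$ and $c'$ differ, so they are not adjacent. In particular, $\xi^c\ne\xi^{c'}$ and $\zeta^c\ne\zeta^{c'}$. Every orbit is therefore an induced matching of size $2^m$. □

We can now prove the main lower bound.

**Theorem 5.5** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $p\ge2$, there are a strictly convex BVIP in $\mathbb R^n$ and a starting point from which the algorithm reaches the solution in*

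$$N\ge c\,n^2\Big(1+\frac{\log n}{\log p}\Big)$$

*steps, all of them full. Both $\varepsilon_k=\|x^k-x^*\|$ and $\varepsilon_k=\|r(x^k)\|$ satisfy $\varepsilon_0\le1/2$ and $\varepsilon_{k+1}\le\varepsilon_k^p$ for all $k<N$.*

**Proof.** Fix $0<\theta\le\min\{1/2,\sqrt\eta\,\alpha/\beta\}$ and let $n_0:=17\cdot2^{72}$. Let $m\ge1$ be the largest integer for which $K:=2^{24m}$ satisfies $17K^3\le n$. Put

$$d:=2^m,\qquad R:=\lfloor n/(17K)\rfloor\ge K^2,\qquad\gamma:=\lceil\log(4p)\rceil\le4\log p.$$

*The weights.* Let $G_0$ be the graph of Lemma 5.4. It consists of between $K^2/(2d)$ and $K^2/d$ induced matchings. Apply Lemma 5.3 to the edge set of each matching, and multiply the weights on successive matchings by rapidly increasing positive factors.

A subset of an induced matching is again induced. We thus obtain edge weights $w_0$ and nonempty induced matchings $Y_0,\dots,Y_{T-1}$ of size at most $d$. Their weights grow by the factor $2p$, we may assume $w_0(Y_0)\ge1+\log(1/\theta)$, and

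$$\frac{K^2}8\Big(1+\frac m\gamma\Big)\le T\le\frac{mK^2}2. \tag{7}$$

*The paths.* We use the radices $T,R,R$ and write $k=\tau+Ti+TRj$. The graph $G$ contains $a$, $o$, and $R$ copies $(\xi,0),\dots,(\xi,R-1)$ of each vertex $\xi$ of $G_0$.

For each $\tau$, write $Y_\tau=\{\xi_1\zeta_1,\dots,\xi_t\zeta_t\}$, with $\xi_1,\dots,\xi_t$ on the left side. Add vertices $b_0,\dots,b_{3d-2t}$ that are private to $\tau$. Let $P_k$ be the path

$$a,\ b_0,\ (\xi_1,i),\ (\zeta_1,j),\ b_1,\ \dots,\ (\xi_t,i),\ (\zeta_t,j),\ b_t,\ b_{t+1},\ \dots,\ b_{3d-2t},\ o.$$

It has $3d+2$ edges. The edges of $G$ are the edges of all these paths.

To verify (P1), consider an edge of $G$ that joins two vertices of $P_k$. Suppose first that it has a private endpoint. Then it comes from a path with the same $\tau$, which differs from $P_k$ only in the copy indices. Since both endpoints lie on $P_k$, it is an edge of $P_k$. Otherwise, it has the form $(\xi,i)(\zeta,j)$, where $\xi\zeta$ is an edge of $G_0$ between vertices of $Y_\tau$. Since $Y_\tau$ is induced, this edge also belongs to $P_k$.

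Property (P2) holds as well. The vertices $a,o$ lie on every path, and membership of a private vertex depends only on $\tau$. A copy of a left vertex lies on $P_k$ exactly when $Y_\tau$ covers that vertex and the copy index is $i$. Right vertices are treated in the same way with $j$.

The number of private vertices is at most $T(3d+1)\le2mdK^2\le KR$. Hence $|V|\le4KR$ and $T+2R\le2KR$, which gives

$$2|V|+4(T+2R)+10\le17KR\le n.$$

*The convergence rate.* Put $\Lambda:=2p\,w_0(Y_{T-1})/w_0(Y_0)$. Give each edge $(\xi,i)(\zeta,j)$ the weight $\Lambda^{i+Rj}w_0(\xi\zeta)$, and give all other edges weight zero. The numbers

$$w_k:=w(P_k)=\Lambda^{i+Rj}w_0(Y_\tau)$$

grow by the factor $2p$, and each is at least $1+\log(1/\theta)\ge2$.

Apply Proposition 4.2 with $\delta=1/2$ and $N=TR^2$. For either meaning of $\varepsilon_k$, we get $\varepsilon_0\le\theta$, $\varepsilon_N=0$, and

$$0<\varepsilon_{k+1}\le2^{1-2pw_k}\le2^{-p(1+w_k)}\le\varepsilon_k^p\qquad(k<N-1).$$

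In particular, $\varepsilon_{k+1}\le\theta\varepsilon_k$ for all $k<N$. By Lemma 2.2, the algorithm takes exactly $N$ steps, all of them full.

Finally, $KR\ge n/34$. The maximality of $m$ gives $n<17\cdot2^{72(m+1)}$, and hence $\log n\le149m$. By (7),

$$N\ge\frac{(KR)^2}8\Big(1+\frac m\gamma\Big)\ge\frac{n^2}{8\cdot34^2}\Big(1+\frac{\log n}{596\log p}\Big).$$

This is the asserted bound. □

Theorems 3.2 and 5.5 together determine the worst case.

**Corollary 5.6** *Let $n\ge n_0$ and $p\ge2$. Over all affine BVIPs in $\mathbb R^n$ and all starting points, consider the largest number of consecutive iterates of the algorithm that result from full steps and whose residual norms decrease with order $p$. This number is*

$$\Theta\Big(n^2\Big(1+\frac{\log n}{\log p}\Big)\Big),$$

*with absolute constants. The same holds for the distances to a fixed solution, and both statements remain true for the class of strictly convex problems.*

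## 6 Final Remarks

Kanzow and Fukushima [9, Section 5] suggest replacing the D-gap function by another merit function $\Psi$ with $c_1\|r\|^2\le\Psi\le c_2\|r\|^2$. Suppose that $c_2/c_1$ is bounded in terms of $n$ alone and that the modified algorithm stops only at a solution. Then Theorems 5.2 and 5.5 still hold, because their proofs allow the reduction factor to be taken below $\sqrt{\eta c_1/c_2}$. The line search and the gradient step are never used. Hence no such choice of $\Psi$, and no change to these safeguards, makes the number of iterations polynomial in $n$ for all data and starting points.

Our lower bounds concern exact termination, and they say nothing against the good numerical behaviour reported in [9]. Extreme scaling is unavoidable in them. For rational data of total bit length $L$, Cramer's rule bounds $|\log\|r(x)\||$ by a polynomial in $L$ at every basic point that is not a solution. A geometric phase then has length polynomial in $L$, and a quadratic phase has length $O(\log L)$.

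Two questions remain. For fixed $p\in(1,2)$, Theorems 3.2 and 5.5 still give the order $n^2\log n$, but we have not determined the joint dependence on $n$ and $p$ as $p\downarrow1$. Also, our examples use variables that jump between two finite bounds. Theorem 3.2 covers the linear complementarity problem, but we do not know whether it is sharp there.

## References

[1] N. Alon, A. Moitra and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications", arXiv:1111.0253 (2011).

[2] I. Ben Gharbia and J.Ch. Gilbert, "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix", *Mathematical Programming* **134** 349–364 (2012).

[3] J.-P. Dussault, M. Frappier and J.Ch. Gilbert, "A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem", *EURO Journal on Computational Optimization* **7** 359–380 (2019).

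[4] J. Fearnley, "Exponential lower bounds for policy iteration", in: *Automata, Languages and Programming (ICALP 2010)*, Springer, 2010, pp. 551–562.

[5] A. Fischer and C. Kanzow, "On finite termination of an iterative method for linear complementarity problems", *Mathematical Programming* **74** 279–292 (1996).

[6] M.X. Goemans, S. Gupta and P. Jaillet, "Discrete Newton's algorithm for parametric submodular function minimization", in: *Integer Programming and Combinatorial Optimization (IPCO 2017)*, Springer, 2017, pp. 212–227.

[7] E. Goles and J. Olivos, "The convergence of symmetric threshold automata", *Information and Control* **51** 98–104 (1981).

[8] A. Greenbaum, V. Pták and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES", *SIAM Journal on Matrix Analysis and Applications* **17** 465–469 (1996).

[9] C. Kanzow and M. Fukushima, "Solving box constrained variational inequalities by using the natural residual with D-gap function globalization", *Operations Research Letters* **23** 45–51 (1998). Numbering refers to the preprint of November 21, 1997.

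[10] C. Kanzow and M. Fukushima, "Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities", *Mathematical Programming* **83** 55–87 (1998).

[11] B. Lindström, "On a combinatorial problem in number theory", *Canadian Mathematical Bulletin* **8** 477–490 (1965).

[12] P. Orponen, "The computational power of discrete Hopfield nets with hidden units", *Neural Computation* **8** 403–415 (1996).

[13] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained optimization", *Mathematical Programming* **78** 347–356 (1997).

[14] M. Radons and S.M. Rump, "Convergence results for some piecewise linear solvers", arXiv:2012.02520 (2020).

[15] T. Radzik, "Fractional combinatorial optimization", in: D.-Z. Du and P.M. Pardalos (eds.), *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 1998, pp. 429–478.

[16] T. Roubal, "On semilocal convergence of a semismooth\* Newton method", arXiv:2611.32177 (2026).

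[17] V. Strassen, "Polynomials with rational coefficients which are hard to compute", *SIAM Journal on Computing* **3** 128–149 (1974).

[18] Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate", *Mathematics of Operations Research* **36** 593–603 (2011).
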